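# Tuned Stochastic Gradient Algorithms Beyond the Bernstein–von Mises Regime

Claude

*Autonomous unpublished manuscript*

## Abstract

Tuning rules for stochastic gradient algorithms (SGAs) are derived from Gaussian limits that can fail once the dimension $d$ reaches $\sqrt n$. We determine how far the rules themselves remain valid. We study regression with smooth Lipschitz losses and $d\le n^{1-\delta}$, under a flat prior on a compact convex set where the total loss is strongly convex. For sub-Gaussian covariates of norm $O(\sqrt d)$, a tuned SGA that relaxes in $1/\gamma$ epochs reproduces every one-dimensional posterior marginal to within $O(\sqrt{d/n}+\gamma d^2/n^{3/2})$ posterior standard deviations. A constant number of epochs per draw therefore suffices when $d=o(n^{3/4})$. We also give a fixed-design bound, and a logistic example in which the term $\gamma d^2/n^{3/2}$ is attained. For the same random designs, extrapolating a fixed number of chains recovers the posterior marginals throughout $d\le n^{1-\delta}$ in $O(\log n)$ epochs. Finally, a midpoint version of stochastic gradient descent gives valid confidence intervals under misspecification when $d=o(n^{3/4})$.

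## 1 Introduction

Minibatch noise can be used to quantify uncertainty. Building on Ahn et al. (2012) and Mandt et al. (2017), Negrea et al. (2022) proved that SGAs have Ornstein–Uhlenbeck scaling limits in fixed dimension. They used these limits to find tunings that relax in a constant number of epochs and match either the Gaussian limit of the posterior or the sandwich covariance. They left growing dimension and finite-sample accuracy open.

This leaves a basic question unanswered. Tuning requires the estimator $\hat\theta$ and its information matrices, and with these in hand one can sample the Gaussian approximation directly. Does the tuned algorithm remain correct when that approximation does not? For $d\gg\sqrt n$, the posterior mean can be many standard deviations from $\hat\theta$, and $\hat\theta$ can be equally biased for the population parameter (Portnoy, 1988; Katsevich, 2023).

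We show that for smooth regression models the algorithm does remain correct, and we find the dimension at which this ends.

### 1.1 Implications for sampling

Under the assumptions of Section 3.2, a tuned chain reproduces the displacement of the posterior mean, although its tuning uses no third derivatives. For sub-Gaussian designs, the remaining error in each marginal is $O(\sqrt{d/n}+\gamma d^2/n^{3/2})$ (Theorem 1). A grouped logistic model obeys the same bound and attains its second term (Theorem 2). For sub-Gaussian designs, extrapolation in the step size reduces that term to arbitrarily high order in $d/n$ (Theorem 3).

Existing non-asymptotic bounds for SGLD mostly concern the joint law (Brosse et al., 2018; Paulin and Whalley, 2026). They involve the total variance of the gradient noise, and do not identify this cancellation. Chen et al. (2024) showed that marginals of the full-gradient Langevin algorithm can be much more accurate than its joint law. Katsevich and Katsevich (2026) expand the posterior itself for $d\le n^{1-\delta}$, using higher derivative tensors, but do not treat SGAs. Extrapolation for SGAs is due to Durmus et al. (2016) and Dieuleveut et al. (2020). Our contribution to it is that the effective expansion parameter is $d/n$, even at a constant number of epochs.

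### 1.2 Implications for frequentist inference

Stochastic gradient iterates have been used as substitutes for bootstrap replicates in fixed dimension (Li et al., 2018; Forneron, 2022). In growing dimension they must also reproduce the bias of $\hat\theta$. That bias has two parts. The "local fiducial" tuning of Negrea et al. captures one, and evaluating each gradient after half a step captures the other. For sub-Gaussian designs this gives valid intervals when $d=o(n^{3/4})$ (Theorem 4).

The closest results reach $d\ll n^{2/3}$, up to logarithms. They are due to Chang et al. (2023) for bias-corrected least squares and Lin et al. (2024) for the jackknife. The latter treats more general estimators and functionals than we do.

### 1.3 Notation

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms, and $\|\cdot\|_{L^p}$ for moment norms. Set $\kappa=d/n$. Constants in $C$, $O(\cdot)$ and $\lesssim$ depend only on the constants in the assumptions and on fixed orders of expansions or moments. All statements are for sufficiently large $n$. For laws $\mu,\mu'$ of $\theta$, let $\mathsf D(\mu,\mu')$ be the supremum over unit vectors $a$ of the 1-Wasserstein distance $W_1$ between the corresponding laws of $\sqrt n\,a^\top\theta$.

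## 2 Stochastic gradient optimization and sampling

Given data $(x_i,y_i)_{i\le n}$ and losses $\phi_i=\phi(\cdot,y_i)$, put $U(\theta)=\sum_i\phi_i(x_i^\top\theta)$. Let $\Theta\subset\mathbb R^d$ be compact and convex, and let $\hat\theta$ minimize $U$ over $\Theta$. The posterior is $\pi\propto e^{-U}\mathbf 1_\Theta$, with mean $\bar\theta$. The empirical information matrices are

$$\hat{\mathcal J}(\theta)=\frac1n\sum_i\phi_i''(x_i^\top\theta)x_ix_i^\top,\qquad \hat{\mathcal I}(\theta)=\frac1n\sum_i\phi_i'(x_i^\top\theta)^2x_ix_i^\top .$$

We study the projected form of the meta-algorithm of Negrea et al.:

$$\theta_{\ell+1}=\mathrm{Proj}_\Theta\Big(\theta_\ell-\frac{h\Gamma}{2b}\sum_{i\in B_\ell}x_i\phi_i'(x_i^\top\theta_\ell)+\sqrt{h\Lambda/n}\;\xi_\ell\Big).\tag{1}$$

Each batch $B_\ell$ has $b$ indices drawn uniformly with replacement, $\xi_\ell$ is standard Gaussian, and the projection uses the metric $\Gamma^{-1}$. Define

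$$\gamma=\frac{hn}{2b}.$$

We always take symmetric $K^{-1}I\preceq\Gamma\preceq KI$ and $0\preceq\Lambda\preceq KI$, with $0<\gamma\le K$ and $b\le d+\sqrt n$. The algorithm is *tuned* if

$$\tfrac\gamma2\,\Gamma\,\hat{\mathcal I}(\hat\theta)\,\Gamma+\Lambda=\Gamma.\tag{2}$$

This includes SGD with $\Gamma=\hat{\mathcal I}(\hat\theta)^{-1}$ and $h=4b/n$. It also includes SGLD with control variates and $\Lambda=\Gamma$. Indeed, replacing $\phi_i(t)$ by $\phi_i(t)-\phi_i'(x_i^\top\hat\theta)t$ leaves $U$ unchanged for interior $\hat\theta$, and makes $\hat{\mathcal I}(\hat\theta)=0$.

## 3 Stochastic gradient algorithms in growing dimension

### 3.1 Accuracy of the tuned meta-algorithm

The assumptions are stated in Section 3.2, and all proofs are in the appendices.

**Theorem 1 (Posterior marginals).** *Under Assumptions 1 and 2, the chain (1) has a unique stationary law $\nu$, and $m$ epochs contract the 2-Wasserstein distance by a factor $Ce^{-\gamma m/C}$. If the chain is tuned, then*

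$$\mathsf D(\nu,\pi)\lesssim\sqrt{\frac dn}+\gamma\Big(\frac{d^2}{n^{3/2}}+\chi\Big),\qquad \chi=\|\hat{\mathcal I}(\bar\theta)-\hat{\mathcal I}(\hat\theta)\|.$$

*Under Assumptions 1 and 3, with probability tending to one, the same conclusions hold with $\chi$ omitted.*

Since $\chi\lesssim1$, it can also be omitted for every design satisfying Assumption 2 when $d\ge n^{3/4}$.

For the lower bound, take logistic regression with $d$ groups of $N=n/d$ observations. In group $j$ the covariate is $\sqrt d\,e_j$ and exactly $2N/5$ responses equal one. Let $\Theta=\{\theta:\max_j\sqrt d\,|\theta_j-\hat\theta_j|\le1\}$, where $\hat\theta$ is the maximum likelihood estimator, and let $a=d^{-1/2}(1,\dots,1)$. With $\Gamma=I$, the tuned chains have $\gamma\le25/3$ and $\Lambda=(1-3\gamma/25)I$.

**Theorem 2 (Sharpness).** *For $d\le n^{1-\delta}$, this example satisfies Assumptions 1 and 2, and $\chi\lesssim\kappa^2$. The tuned chain with $\Gamma=I$ and $b=1$ satisfies*

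$$\sqrt n\,a^\top(\mathbb E_\nu\theta-\bar\theta)=-\frac{\gamma\{9-\gamma+O(\sqrt\kappa)\}}{180}\,\frac{d^2}{n^{3/2}}+O(n^{-1}).$$

*With control variates, $9-\gamma$ is replaced by $9$. In both cases $\mathsf D(\nu,\pi)\to0$ if and only if $\gamma d^2/n^{3/2}\to0$. By comparison, $\sqrt n\,a^\top(\bar\theta-\hat\theta)\sim-\frac5{12}d/\sqrt n$.*

In this example the Laplace approximation thus fails at $d\asymp n^{1/2}$, and the constant-epoch chain fails at $d\asymp n^{3/4}$. Beyond that point, these chains are accurate exactly when their relaxation time in epochs is of larger order than $d^2/n^{3/2}$. Control variates do not change the threshold.

### 3.2 Discussion of assumptions

**Assumption 1.** For a fixed $\delta>0$, $d\le n^{1-\delta}$. The set $\Theta$ lies in the ball of radius $K$. For each $q\ge1$, $\sup_{t,y}|\partial_t^q\phi(t,y)|\le K_q$.

Call $\theta$ *well inside* $\Theta$ if $\theta+v\in\Theta$ whenever $|v|\le1/K$ and $\max_i|x_i^\top v|\le1/K$.

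**Assumption 2 (Fixed design).**

(a) $|x_i|^2\le Kd$, $\;n^{-1}\sum_ix_ix_i^\top\preceq KI$, and $\hat{\mathcal J}\succeq I/K$ on $\Theta$.

(b) Whenever $\max_i|w_i|\le\sqrt\kappa$, the minimizer of $U(\theta)-\sum_iw_ix_i^\top\theta$ over $\Theta$ is well inside $\Theta$.

Given (a), part (b) holds, after enlarging $K$, if $\Theta$ contains a ball of fixed radius about $\hat\theta$.

**Assumption 3 (Random design).** The observations are i.i.d., with $|x|^2\le Kd$ and $\mathbb E e^{(a^\top x)^2/K}\le2$ for all unit $a$. The population risk has a critical point $\theta_\star$, and $\Theta$ contains the ball of radius $1/K$ about it. The population information matrices satisfy $\mathcal J\succeq I/K$ on $\Theta$ and $\mathcal I(\theta_\star)\succeq I/K$.

The model may be misspecified, and individual losses need not be convex. Logistic, pseudo-Huber and Student-$t$ losses satisfy the derivative bounds. Squared error does not.

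## 4 Practical implications

### 4.1 Sampling beyond $n^{3/4}$

Fix $R\ge1$ and distinct $\gamma_0,\dots,\gamma_R\in(0,K]$. Constants in this subsection may depend on them. Run ordinary SGLD, with $\Gamma=\Lambda=I$ and $b\le\sqrt n$, at each $\gamma_j$. Let $\theta^{(j)}$ be the average of the $j$th stationary chain over $m$ epochs, and define

$$\theta^{\rm ext}=\sum_{j=0}^R\theta^{(j)}\prod_{l\ne j}\frac{\gamma_l}{\gamma_l-\gamma_j},\qquad \varepsilon_R=(\log n)^C\big(\sqrt\kappa+\sqrt n\,\kappa^{R+1}\big)+m^{-1/2}.$$

**Theorem 3 (Extrapolation).** *Under Assumptions 1 and 3, with probability tending to one, the following hold conditionally on the data.*

1. *For every unit $a$, $\|\sqrt n\,a^\top(\theta^{\rm ext}-\bar\theta)\|_{L^2}\lesssim\varepsilon_R$.*
2. *Let $\theta$ be an iterate of a stationary tuned chain with $\gamma\ge1/K$ and no control variates. Let $\theta^{\rm av}$ be that chain's average over $m$ epochs. Then the law of $\theta-\theta^{\rm av}+\theta^{\rm ext}$ is within $O(\varepsilon_R)$ of $\pi$ in $\mathsf D$.*

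If $R+1>1/(2\delta)$, the error vanishes for any $m\to\infty$. By the contraction in Theorem 1, a burn-in of $O(\log n)$ epochs replaces stationarity. So $O(\log n)$ epochs suffice in total.

### 4.2 Frequentist uncertainty quantification

The local fiducial tuning is $\Gamma=\hat{\mathcal J}(\hat\theta)^{-1}$, $h=4b/n$, $\Lambda=0$. Define *midpoint SGD* by using this tuning and replacing $\phi_i'(t)$ in (1) with

$$\phi_i'\big(t-\lambda_i\phi_i'(t)\big),\qquad\lambda_i=x_i^\top\Gamma x_i/n.$$

For $b=1$ this is the explicit midpoint rule applied to the sampled loss. Evaluating population quantities at $\theta_\star$, put $V=\mathcal J^{-1}\mathcal I\mathcal J^{-1}$ and $\beta=\beta_1+\beta_2$, where

$$\beta_1=-\frac{\mathcal J^{-1}}{2\sqrt n}\mathbb E[\phi'''\,(x^\top Vx)\,x],\qquad\beta_2=\frac{\mathcal J^{-1}}{\sqrt n}\mathbb E[\phi'\phi''\,(x^\top\mathcal J^{-1}x)\,x].$$

This is the classical first-order bias of $\sqrt n\,\hat\theta$ (Cox and Snell, 1968; see also Lin et al., 2024).

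**Theorem 4 (Sampling distribution).** *Suppose Assumptions 1 and 3 hold, $d=o(n^{3/4})$, and $a=a_n$ is a deterministic unit vector. Let $\theta$ have the stationary law of midpoint SGD. Then both the law of $\sqrt n\,a^\top(\hat\theta-\theta_\star)$ and the conditional law of $\sqrt n\,a^\top(\theta-\hat\theta)$ are within $o_P(1)$ of $\mathrm N(a^\top\beta,a^\top Va)$ in Kolmogorov distance. Hence, if $q_p$ is the conditional $p$-quantile of $a^\top\theta$,*

$$\mathbb P\big(2a^\top\hat\theta-q_{1-\alpha/2}\le a^\top\theta_\star\le2a^\top\hat\theta-q_{\alpha/2}\big)\to1-\alpha.$$

*Without the midpoint step, the conditional law is instead within $o_P(1)$ of $\mathrm N(a^\top\beta_1,a^\top Va)$.*

The iterates are displaced from $\hat\theta$ in the same direction as $\hat\theta$ is from $\theta_\star$. They must therefore be reflected about $\hat\theta$, as in the basic bootstrap. Using them directly as fiducial draws would double the bias.

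## 5 Discussion

For the models considered here, matching a Gaussian limit yields an algorithm that is valid in much higher dimension than the limit itself. The reason is that the leading displacement of the mean depends on the noise only through the stationary covariance, which tuning makes correct.

Our results concern linear functionals and make no claim about the joint law. Theorem 2 is a lower bound for tuned chains in one fixed design, and does not constrain other subsampling algorithms. We do not claim that the rates in Theorems 3 and 4 are sharp.

## A Additional definitions and technical results

We expand the chain around an arbitrary centre and subtract the mean of every term. The subtracted means add up to a force $F$, and the chain is close to the expansion whenever $F$ is small. This is the tadpole subtraction of perturbative field theory. It removes all bridges from the resulting diagrams, which can then be bounded by powers of $\kappa$ alone.

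### A.1 Local coordinates

Put $z_i=x_i/\sqrt n$ and $u=\sqrt n(\theta-\hat\theta)$. Translate $\phi_i$ so that its argument is $z_i^\top u$, and keep the name $\Theta$ for the rescaled domain. A linear change of variables makes $\Gamma=I$ and changes only constants.

More generally, let $(z,\phi)$ have any law $Q$ satisfying the derivative bounds, $|z|^2\lesssim\kappa$ and $\|n\mathbb Ezz^\top\|\lesssim1$. For the algorithm, $Q$ is the empirical law. Define

$$g(u)=z\phi'(z^\top u),\qquad\bar g=n\mathbb Eg,\qquad J_c=\nabla\bar g(c),\qquad I_c=n\mathbb E\,g(c)g(c)^\top,$$

$$T_c[P]=n\mathbb E[\phi'''(z^\top c)\,(z^\top Pz)\,z],\qquad S_c[P]=n\mathbb E[(\phi'\phi'')(z^\top c)\,(z^\top Pz)\,z].$$

We have $n\mathbb E(z^\top Pz)^2\lesssim\kappa\,n\mathbb E|Pz|^2\lesssim\kappa\|P\|_F^2$. Duality and Cauchy–Schwarz then give, for any scalar random variable $w$,

$$|n\mathbb Ewz|\lesssim(n\mathbb Ew^2)^{1/2},\qquad\|n\mathbb Ewzz^\top\|_F\lesssim\sqrt\kappa\,(n\mathbb Ew^2)^{1/2}.\tag3$$

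In particular,

$$|T_c[P]|+|S_c[P]|\lesssim\min\{\sqrt n\kappa\|P\|,\sqrt\kappa\|P\|_F\},\qquad\|J_c-J_0\|_F+\|I_c-I_0\|_F\lesssim\sqrt\kappa|c|.\tag4$$

Let $\eta=\gamma b/n$. Index the independent draws from $Q$ by $k$, and let $\ell(k)$ be the step that uses draw $k$. Then (1) becomes

$$u_{\ell+1}=\mathrm{Proj}_\Theta\Big(u_\ell-\gamma\sum_{\ell(k)=\ell}\{g_k(u_\ell)+\xi_k\}\Big),\qquad\xi_k\sim\mathrm N\Big(0,\frac{2\Lambda}{\gamma n}\Big).$$

### A.2 A bound for bridgeless networks

Call a tensor *diffuse* if it equals $n\mathbb E[\psi\,\zeta_1\otimes\dots\otimes\zeta_q]$ for some jointly distributed variables with $|\psi|\le1$, $|\zeta_l|^2\le\kappa$ and $n\mathbb E\zeta_l\zeta_l^\top\preceq I$. Every matrix of norm at most one is diffuse: choose a pair of singular vectors uniformly and scale both by $\sqrt\kappa$.

A *network* is a finite connected rooted multigraph. Each edge carries a matrix of norm at most one. Each non-root vertex carries a diffuse tensor, with one slot for each incident edge end. Each edge end at the root carries a vector of norm at most $\sqrt\kappa$. The *value* of the network is the full contraction. The next lemma adapts the graph-sum bound of Mingo and Speicher (2012).

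**Lemma 1.** *A bridgeless network with $\mathsf e$ edges and $\mathsf v$ non-root vertices has value at most $\kappa^{\mathsf e-\mathsf v}$ in absolute value.*

*Proof.* For a tensor $P$ of order $p\ge1$,

$$n\mathbb E\,P[\zeta_1,\dots,\zeta_p]^2\le\kappa^{p-1}n\mathbb E\|P[\zeta_1,\cdot]\|_F^2\le\kappa^{p-1}\|P\|_F^2.$$

By Cauchy–Schwarz, a diffuse tensor of order $q$ therefore has norm at most $\kappa^{q/2-1}$ as an operator from any nonempty proper subset of its slots to the rest.

We induct on $\mathsf e$. The case $\mathsf v=0$ is immediate. Suppose the graph is the union of two subgraphs, each with an edge, that share only one vertex $w$. Both are bridgeless. If $w$ is the root, the value factorizes. Otherwise, condition on the vectors at $w$. The subgraph not containing the root is then a network rooted at $w$. Its value, divided by its inductive bound, can be absorbed into the variable $\psi$ at $w$. Induction applied to the other subgraph finishes this case.

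If there is no such splitting, the graph is loopless and has no cut vertex. Fix an edge from the root to a vertex $t$. By the $st$-numbering theorem (Lempel et al., 1967), the vertices can be ordered with the root first and $t$ last, so that every other vertex has an earlier and a later neighbour. Orient all edges forward, except the fixed edge, which is directed out of $t$. Every non-root vertex now has an input and an output, since $t$ has degree at least two.

Applying the vertex operators in order bounds the value by $\kappa^{\deg(\mathrm{root})/2}\prod_{w\neq\mathrm{root}}\kappa^{\deg(w)/2-1}=\kappa^{\mathsf e-\mathsf v}$. ∎

### A.3 The centred expansion

Fix a centre $c$ with $J=J_c\succeq I/C$. Let $G_{tk}$ be deterministic matrices with $\|G_{tk}\|\lesssim1$, such that the row and column sums of $(\gamma/n)\|G_{tk}\|$ are bounded. We use two choices.

- For the algorithm, $G_{tk}=(I-\eta J)^{\ell(t)-\ell(k)-1}\mathbf 1\{\ell(k)<\ell(t)\}$, with steps indexed by $\mathbb Z$.
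- For the estimator, $k$ ranges over $1,\dots,n$, with $\gamma=1$, $\xi_k=0$ and $G_{tk}=J^{-1}$.

Put $A_k^0=g_k(c)+\xi_k$, $A_k^1=\nabla g_k(c)-J/n$, and $A^q_k=\nabla^qg_k(c)/q!$ for $q\ge2$. Define $f_k^1=A^0_k$ and, recursively,

$$u_t^j=-\gamma\sum_kG_{tk}(f_k^j-\mathbb Ef_k^j),\qquad f_k^j=A_k^1u_k^{j-1}+\sum_{q\ge2}\ \sum_{j_1+\dots+j_q=j}A_k^q[u_k^{j_1},\dots,u_k^{j_q}].$$

The sums converge in every $L^p$, and $F^j=n\mathbb Ef_k^j$ does not depend on $k$.

**Lemma 2.** *For fixed $j,p$ and unit $a$,*

$$\|a^\top u_t^j\|_{L^p}\lesssim\kappa^{(j-1)/2},\qquad\|z_k^\top u_k^j\|_{L^p}\lesssim\kappa^{j/2}.$$

*For $j\ge2$, $\;|a^\top F^j|\lesssim\kappa^{\lceil j/2\rceil}\,n\mathbb E|a^\top z|\lesssim\sqrt n\,\kappa^{\lceil j/2\rceil}$.*

*Proof.* Unfolding the recursion writes $f^j$ as a finite sum over rooted trees. A vertex with $q$ children and index $k$ carries $A^q_k$, and each edge carries $-\gamma G$. The indices below the top are summed, and every subtree hanging from an edge is centred. Exactly $j$ vertices have at most one child.

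Expand the expectation of a product of trees by the moment–cumulant formula. This gives a sum over partitions of the vertices into blocks. Replacing a subtree by its expectation retains the partitions in which that subtree is a union of blocks. By inclusion–exclusion, centring therefore deletes exactly the partitions in which some centred subtree is a union of blocks.

Merge each block into one vertex, and call the resulting graph a *diagram*. An edge of a diagram is a bridge only if the subtree below it is a union of blocks. So all surviving diagrams are bridgeless.

By independence, the vertices in a block share one index. A leaf cannot be a singleton block, because it is centred. A vertex with one child cannot be a singleton either, because $\mathbb EA^1=0$. Hence $L=\sum_B(|B|-1)$ is at least half the number of vertices of these two kinds.

Assign to each summed block $B$ the tensor

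$$\gamma^{|B|-1}\,n\,\mathrm{cum}(B),\tag5$$

and give the sum over its index the weight $\gamma/n$. This accounts for all powers of $\gamma$. A cumulant is a fixed linear combination of products of moments, and each product is a single moment of independent copies of $(z,\phi)$. So (5) is a bounded combination of diffuse tensors. The Gaussian variables contribute only to blocks of two leaves, where (5) equals

$$D_c=\gamma I_c-\frac\gamma n\,\bar g(c)\bar g(c)^\top+2\Lambda.$$

This matrix is bounded, so it is also a bounded multiple of a diffuse tensor. Summing along a spanning tree shows that the weighted index sum of $\prod\|G\|$ is bounded. We can now apply Lemma 1, taking $p$ even. In each case below, $\mathsf e-\mathsf v=L$.

For the first bound, attach $p$ trees to a root carrying $p$ copies of $a$. These vectors have norm one, so the value is $O(\kappa^{L-p/2})$, and $L\ge pj/2$.

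For the second, attach the trees to a vertex $z_k^{\otimes p}$ and include it in the partition. Take its block as the root. The cumulant of that block is a bounded combination of expectations of tensor products of vectors of norm $O(\sqrt\kappa)$. Conditioning on these vectors gives $O(\kappa^L)$.

For the third, take the top block as the root and condition in the same way. Its remaining slot contributes $n\mathbb E|a^\top z|$, and $L\ge\lceil j/2\rceil$. ∎

Take $M=\lceil8/\delta\rceil$ and define

$$\tilde u=c+\sum_{j\le M}u^j,\qquad F(c)=\sum_{j\le M}F^j=\bar g(c)+F^2+O(\sqrt n\kappa^2).\tag6$$

Taylor expansion of $\phi_k'$ about $z_k^\top c$ gives

$$\sum_{j\le M}(f_k^j-\mathbb Ef^j_k)=g_k(\tilde u_k)+\xi_k-\frac Jn(\tilde u_k-c)-\rho_k,\qquad\|n\rho_k-F(c)\|_{L^p}\lesssim n^{-3}.\tag7$$

Indeed, the omitted terms are $A^1_ku_k^M$ and terms bounded by $|z_k|$ times products of the $|z_k^\top u^j_k|$ of total order above $M$. By Lemma 2 and Hölder's inequality, they are $O(\kappa^{M/2})=O(n^{-4})$ in $L^p$.

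### A.4 Stability

For the algorithm, $u^1$ is a stationary autoregression with coefficient $I-\eta J_c$. Its covariance is

$$\Sigma_c=\int_0^\infty e^{-sJ_c}D_c\,e^{-sJ_c}\,ds+O(\eta)\tag8$$

in operator norm. Since $u_k^1$ is independent of draw $k$, we have $F^2=\frac12T_c[\Sigma_c]$.

**Proposition 1.** *Under Assumptions 1 and 2(a), the contraction in Theorem 1 holds. If $c$ is well inside $\Theta$, then the stationary chain satisfies, for all unit $a$,*

$$|\mathbb Eu-c|\lesssim|F(c)|+n^{-1},\qquad\|a^\top(u-c-u^1)\|_{L^2}\lesssim|F(c)|+\sqrt\kappa,$$

$$W_1\big(a^\top u,\ \mathrm N(a^\top c,a^\top\Sigma_ca)\big)\lesssim|F(c)|+\sqrt\kappa.$$

*The constants are uniform in $\gamma\in(0,K]$.*

*Proof.* Apply the same unprojected update to $u,v\in\Theta$. The difference of the results has mean of norm at most $(1-\eta/C)|u-v|$, and total variance $O(\gamma\eta\kappa|u-v|^2)$. So it contracts in $L^2$ by a factor $1-\eta/C$, with a larger $C$. Projection is nonexpansive. This proves the contraction, and gives a unique stationary chain driven by the same variables as $\tilde u$.

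By (7), $\tilde u$ follows the unprojected update with the added term $\gamma\sum_{\ell(k)=\ell}\rho_k$. Let $\mathcal E_\ell$ be the event that $\tilde u_0,\dots,\tilde u_\ell\in\Theta$, and put $\epsilon_\ell=\|(u_\ell-\tilde u_\ell)\mathbf 1_{\mathcal E_\ell}\|_{L^2}$. Minkowski's inequality gives

$$\epsilon_{\ell+1}\le(1-\eta/C)\epsilon_\ell+\eta\big(|F(c)|+Cn^{-3}\big),\qquad\epsilon_0\lesssim\sqrt n.$$

Take $\ell=\lceil C'\eta^{-1}\log n\rceil$ with $C'$ large. We claim that $\mathbb P(\mathcal E_\ell^c)$ is smaller than any power of $1/n$.

At a fixed step, Lemma 2 shows that $|\tilde u-c|/\sqrt n$ and each $z_i^\top(\tilde u-c)$ are $O(\sqrt\kappa)$ in every $L^p$. If $\eta\ge n^{-4}$, a union bound over the steps proves the claim. Otherwise, use one step in every $\lceil n^{-4}/\eta\rceil$. Between two such steps, the gradient and $\rho$ terms move $\tilde u$ by $O(n^{-3})$ in $L^p$. The maximal Gaussian displacement is $O(\sqrt d\,n^{-2})$ in $L^p$ by Doob's inequality. A union bound again proves the claim.

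Thus $\|u-\tilde u\|_{L^2}\lesssim|F(c)|+n^{-1}$. The first two assertions follow from Lemma 2, because every $u^j$ is centred.

Finally, $a^\top u^1$ is a Gaussian plus a sum of independent centred variables $X_k$ bounded by $C\sqrt\kappa$. By the $W_1$ Berry–Esseen inequality, that sum is within $C\sum\mathbb E|X_k|^3/\sum\mathbb EX_k^2\lesssim\sqrt\kappa$ of the Gaussian with the same variance. ∎

### A.5 The force in continuous time

For the algorithm, the weighted index sums in a diagram are exactly integrals over one real time per block, with the top block at time zero. The edge kernel is $(I-\eta J)^{\lfloor t/\eta\rfloor-\lfloor s/\eta\rfloor-1}$, taken to be zero when the exponent is negative.

Let $\Phi(c;\gamma,\Lambda)$ be $F(c)$ with this kernel replaced by $e^{-(t-s)J}\mathbf 1\{s<t\}$. By (5), $\Phi$ is a polynomial in $\gamma$, and each diagram has degree at most its $L$. The bounds on diagrams in Lemma 2 apply unchanged.

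An edge within a block gives zero for both kernels. On any other edge, the kernels differ in norm by at most $C\eta e^{-|t-s|/C}+C\mathbf 1\{|t-s|\le\eta\}$, which integrates to $O(\eta)$. Replace the edges one at a time, each time integrating along a spanning tree that contains the replaced edge. This gives

$$|F(c)-\Phi(c;\gamma,\Lambda)|\lesssim\eta\sqrt n\,\kappa.\tag9$$

**Lemma 3.** *Under Assumptions 1 and 2, each of $F$ and $\Phi(\cdot;\gamma,\Lambda)$, the latter including $\gamma=0$, has a zero $c$ well inside $\Theta$ with $|c|\lesssim\sqrt n\kappa$.*

*Proof.* Let $\mathcal V=\{\sum_iw_iz_i:\max_i|w_i|\le\sqrt\kappa\}$. By Assumption 2, each $v\in\mathcal V$ equals $\bar g(c(v))$ for a point $c(v)$ that is well inside $\Theta$ and continuous in $v$. Lemma 2 gives $|a^\top(\bar g-F)|\lesssim\kappa\sum_i|a^\top z_i|$ for all $a$. Comparing support functions, $\bar g-F\in C\sqrt\kappa\,\mathcal V\subset\mathcal V$.

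Brouwer's theorem now gives a fixed point of $v\mapsto(\bar g-F)(c(v))$. At that point $F=0$ and $|c|\lesssim|v|\lesssim\sqrt n\kappa$. The same argument applies to $\Phi$. ∎

### A.6 Random designs

**Lemma 4.** *Under Assumptions 1 and 3, with probability tending to one, Assumption 2 holds with a larger $K$, $|\hat\theta-\theta_\star|\le\kappa^{1/4}$, and*

$$\sup_\Theta\big(\|\hat{\mathcal J}-\mathcal J\|+\|\hat{\mathcal I}-\mathcal I\|\big)\lesssim\sqrt{\kappa\log n},\qquad\sup_{|a|=1}\Big(\sum_i(a^\top z_i)^4\Big)^{1/2}\lesssim n^{-1/2}+\kappa.\tag{10}$$

*Proof.* For fixed $a$ and $\theta$, the quadratic forms of the information matrices are averages of sub-exponential variables. Apply Bernstein's inequality on a $1/4$-net of the sphere and an $n^{-3}$-net of $\Theta$. This proves the first bound, and likewise the bound on $\sum x_ix_i^\top$.

Next, $|a^\top x_i|$ is stochastically dominated by $C(1+|\omega_i|)$, with $\omega_i$ independent standard normals. Gaussian concentration gives $(\sum_i(a^\top x_i)^4)^{1/4}\lesssim n^{1/4}+t$ with probability at least $1-e^{-t^2}$. A $1/2$-net with $t=C(\sqrt d+n^{1/4})$ proves the second bound.

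Finally, $\mathbb E|\nabla U(\theta_\star)/n|^2\lesssim\kappa$. Strong convexity gives $|\hat\theta-\theta_\star|=O_P(\sqrt\kappa)$, so $\Theta$ contains a fixed ball about $\hat\theta$. The tilts in Assumption 2(b) move the minimizer by $O(\sqrt\kappa)$. ∎

## B Proof of Theorem 1

Let $c$ be a zero of $\Phi(\cdot;0,I)$ given by Lemma 3. In local coordinates, (2) reads $\gamma I_0+2\Lambda=2I$. Hence

$$D_c-2I=\gamma\{I_c-I_0-\bar g(c)\bar g(c)^\top/n\}.\tag{11}$$

This matrix has operator norm $O(\gamma)$ and, by (4), Frobenius norm $O(\gamma\sqrt n\kappa^{3/2})$.

Compare $\Phi(c;\gamma,\Lambda)$ with $\Phi(c;0,I)$ order by order. The terms of order one agree. By (4) and the Frobenius bound, the terms of order two differ by $O(\gamma\sqrt n\kappa^2)$.

Every diagram of order at least three has $L\ge2$. Its singleton blocks agree in the two expressions. Its blocks of two leaves differ by (11), and every other block carries a factor $\gamma$ by (5). So these diagrams also differ by $O(\gamma\sqrt n\kappa^2)$. Together with (9) and $b\le d+\sqrt n$, this yields

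$$|F(c)|\lesssim\gamma(\sqrt n\kappa^2+\kappa).\tag{12}$$

We first apply this to identify the posterior. Use control variates with $b=1$ and $\Lambda=I$, which does not change $\Phi(\cdot;0,I)$. Lamperski (2021, Theorem 1) treats projected SGLD on a compact convex body, with Lipschitz gradients and sub-Gaussian gradient noise. He shows that the law after $\ell\ge4$ steps is within $c_1e^{-c_2\eta\ell}+c_3(\eta\log\ell)^{1/4}$ of $\pi$ in $W_1$, with positive constants independent of $\eta\le1/2$.

Taking $\ell=\lceil\eta^{-2}\rceil$ shows that the stationary laws converge to $\pi$ as $\gamma\to0$ with $n$ fixed. Passing to the limit in Proposition 1 gives

$$|\mathbb E_\pi u-c|\lesssim n^{-1},\qquad W_1\big(\mathrm{Law}_\pi(a^\top u),\ \mathrm N(a^\top c,a^\top J_c^{-1}a)\big)\lesssim\sqrt\kappa.\tag{13}$$

Now return to the given tuned chain. By (13), $\|I_c-I_0\|\lesssim\chi+n^{-1}$. Equations (8) and (11) then give $\|\Sigma_c-J_c^{-1}\|\lesssim\gamma\chi+\sqrt\kappa$. Since $J_c^{-1}\succeq I/C$, the standard deviations in direction $a$ differ by at most the same order. Proposition 1, (12) and (13) prove the bound.

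For random designs, Cauchy–Schwarz and (10) give

$$\chi\lesssim\sup_{|a|=1}\sum_i(a^\top z_i)^2|z_i^\top\mathbb E_\pi u|\lesssim(n^{-1/2}+\kappa)\sqrt n\kappa=\kappa+\sqrt n\kappa^2.\qquad∎$$

## C Proof of Theorem 2

The assumptions can be checked one group at a time. Each coordinate $t=\sqrt d(\theta_j-\hat\theta_j)$ is itself a Markov chain on $[-1,1]$. Let $\mu_q(t)$ be the group average of $\phi_i'(t)^q$, and let $J=6/25$. Direct calculation gives $\mu_1(0)=0$ and

$$\mu_1'(0)=J,\quad\mu_1''(0)=J/5,\quad\mu_1'''(0)=J(1-6J),\quad\mu_2=J+\mu_1^2,\quad\mu_3(0)=-J/5.$$

The unprojected increment $\Delta$ is the sum of two independent terms. One is $\mathrm N(0,2\eta\Lambda/N)$. The other is $-\gamma\phi_i'(t)/N$ if the selected observation $i$ belongs to the group, and zero otherwise. Using (2), conditionally on $t$,

$$\mathbb E\Delta=-\eta\mu_1,\qquad\mathbb E\Delta^2=\frac\eta N(2+\gamma\mu_1^2),\qquad\mathbb E\Delta^3=-\frac{\eta\gamma^2\mu_3}{N^2}-\frac{6\eta^2\Lambda\mu_1}N.$$

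Also $\mathbb E\Delta^4\lesssim\eta\gamma N^{-3}$, and $\mathbb E|\Delta|^q\lesssim\eta N^{-q/2}$ for $q\ge2$.

Projection does not increase $|t|$, and $t\mu_1(t)\ge t^2/C$. Expanding $(t+\Delta)^{2p}$ and using stationarity therefore gives $\mathbb E_\nu t^{2p}\lesssim N^{-p}$. Strong log-concavity gives the same bound under $\pi$.

Let $\mathcal Lf=-\mu_1f'+f''/N$. Suppose $f$ has bounded derivatives and $f'$ is supported in $[-\frac12,\frac12]$. Then $\mathbb E_\pi\mathcal Lf=0$, and projection does not change the value of $f$. Taylor expansion of $\mathbb E_\nu[f(t+\Delta)-f(t)]=0$ gives

$$-\mathbb E_\nu\mathcal Lf=\frac\gamma{2N}\mathbb E_\nu[\mu_1^2f'']-\frac{\gamma^2}{6N^2}\mathbb E_\nu[\mu_3f''']+O(\gamma N^{-5/2}).\tag{14}$$

Taking $f=t^2$ near zero shows that $\mathbb E_\nu t^2=1/(JN)+O(N^{-3/2})$.

Next define smooth functions by $f_0'=t/\mu_1$ and $f_{l+1}'=(f_l''-f_l''(0))/\mu_1$. Let $f'$ be $\sum_{l\le M}N^{-l}f_l'$ times a smooth cutoff that equals one near zero. The sum telescopes:

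$$\mathcal Lf=-t+c_N+O(N^{-M-1}+t^{2M+2}),\qquad c_N=f_0''(0)/N+O(N^{-2}).$$

The derivatives of $\mu_1$ give $f_0''(0)=-1/(10J)$ and $f_0'''(0)=1/(6J)$. Integrating against $\pi$ yields $\mathbb E_\pi t=c_N+O(N^{-M-1})\sim-5/(12N)$. It follows that $\chi=\mu_1(\mathbb E_\pi t)^2\lesssim\kappa^2$. Integrating against $\nu$ and using (14) yields

$$\mathbb E_\nu t-\mathbb E_\pi t=\frac1{N^2}\Big(-\frac\gamma{20}+\frac{\gamma^2}{180}\Big)+O(\gamma N^{-5/2}+N^{-M-1}).$$

Multiplication by $\sqrt n$ proves the formula. With control variates, $\mu_2=\mu_1^2$ and $\mu_3=\mu_1^3$, so the $\gamma^2$ term disappears.

Necessity of $\gamma d^2/n^{3/2}\to0$ follows because $W_1$ dominates the difference of means and, without control variates, $9-\gamma\ge2/3$. Sufficiency is Theorem 1. ∎

## D Proof of Theorem 3

Work on the event of Lemma 4, with the origin of $u$ moved to $\theta_\star$. We bound the derivatives in $\gamma$ of the zero of $\Phi(\cdot;\gamma,I)$. The method is a leave-one-out argument of the kind used by El Karoui et al. (2013).

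Fix $i$. For $s\in[0,1]$, move a fraction $s$ of the mass of observation $i$ in $Q$ to $z=0$. This changes $J_c$ by $O(\kappa)$. Write $|v|_*=\max_l|z_l^\top v|$, so that $|v|_*\lesssim\sqrt\kappa|v|$.

**Derivative bounds.** Uniformly in $c\in\Theta$, $\gamma\in[0,K]$ and $s$,

$$\begin{aligned}|\partial_\gamma^r\Phi|&\lesssim\sqrt n\,\kappa^r&&(r\ge1),\\ |\partial^r_\gamma\nabla^q\Phi[v_1,\dots,v_q]|&\lesssim\kappa^r|v_1|\textstyle\prod_{l\ge2}|v_l|_*&&(q\ge1),\\ |\partial_s\partial^r_\gamma\nabla^q\Phi[v_1,\dots,v_q]|&\lesssim\kappa^{r+1/2}\textstyle\prod_{l\ge1}|v_l|_*&&(q\ge0).\end{aligned}\tag{15}$$

To prove these, regard $\bar g$ as a diagram with $L=0$. Only diagrams with $L\ge r$ survive $\partial_\gamma^r$, which gives the first bound.

A derivative in direction $v$ acts on a block or on an edge. On a block, it multiplies the integrand by $z^\top v$, for one of the copies of $z$, and raises the order of a derivative of $\phi$. On an edge, Duhamel's formula subdivides the edge with a new vertex $n\mathbb E[\phi'''(z^\top v)zz^\top]$, which has its own time. Neither operation creates a bridge.

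For the second bound, absorb the factors $z^\top v_l/|v_l|_*$ with $l\ge2$ into the variables $\psi$. Test against a unit vector $a$, and attach the slots of $a$ and $v_1$ to a new root. The network is bridgeless with $\mathsf e-\mathsf v=L+1$. After normalizing the two root vectors, Lemma 1 gives the factor $\kappa^L|v_1|$. This argument also shows that $\nabla\Phi=J_c+O(\kappa)$.

For the third bound, absorb all the factors $z^\top v_l/|v_l|_*$. The derivative $\partial_s$ replaces one moment by $-1/n$ times its value at observation $i$. The affected block, or the vertex inserted on an edge, thus becomes a bounded combination of expectations of tensor products of vectors of norm $O(\sqrt\kappa)$. Take it as the root, and attach the slot of $a$ to it. Again $\mathsf e-\mathsf v=L+1$, now with one unit vector at the root, so the bound is $\kappa^{L+1/2}$.

**Derivatives of the zero.** On the ball $|c|\le\sqrt n/(2K)$, the map $\Phi$ is strongly monotone. At the point corresponding to $\hat\theta$ it is $O(\sqrt n\kappa)$. It therefore has a unique zero $c(\gamma,s)$ in the ball, which is smooth and within $O(\sqrt n\kappa)$ of that point. By (15), $|\partial_sc|\lesssim\sqrt\kappa$.

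Put $c_r=\partial_\gamma^rc$. Differentiating $\Phi=0$ gives

$$\nabla\Phi[c_r]+\sum\mathrm{const}\cdot\partial_\gamma^{r_0}\nabla^q\Phi[c_{r_1},\dots,c_{r_q}]=0,\tag{16}$$

where $r_0+\dots+r_q=r$ and $1\le r_l<r$ for $l\ge1$. A first consequence is the crude bound $|c_r|\le n^C$.

At $s=1$, the zero is a function of the observations other than $i$. Define it to be $0$ if those observations violate the required Hessian and design bounds, or if there is no zero in the interior of the ball. Sub-Gaussianity then gives, with probability tending to one,

$$|z_i^\top c_r(\gamma,1)|\lesssim\sqrt{\frac{\log n}n}\,|c_r(\gamma,1)|+n^{-R}\tag{17}$$

for all $i$, $1\le r\le R$ and $\gamma\in[0,K]$. Here we use a union bound on a polynomially fine grid of $\gamma$, and the crude bound between grid points.

We now prove by induction on $r\le R$ that, up to powers of $\log n$ and uniformly in $i,s,\gamma$,

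$$|c_r|\lesssim\sqrt n\kappa^r,\qquad|c_r|_*\lesssim\kappa^r,\qquad|\partial_sc_r|\lesssim\kappa^{r+1/2}.$$

The first bound follows from (15), (16) and the induction hypothesis. Next differentiate (16) in $s$. Whenever a term contains $\partial_sc$ or $\partial_sc_{r_l}$, use that vector as $v_1$ in (15). The result is $|\partial_sc_r|\lesssim\sqrt\kappa\,(\kappa^r+|c_r|_*)$. Integrating in $s$ gives

$$\sup_s|c_r(\gamma,s)-c_r(\gamma,0)|_*\lesssim\kappa\,(\kappa^r+|c_r(\gamma,0)|_*).$$

The vector $c_r(\gamma,0)$ does not depend on $i$. Combining the last bound with (17) and maximizing over $i$ gives $|c_r(\gamma,0)|_*\lesssim\kappa^r+\kappa|c_r(\gamma,0)|_*$. Since $\kappa\le n^{-\delta}$, the last term can be absorbed, and the induction closes. One more use of (16) gives $|c_{R+1}|\lesssim(\log n)^C\sqrt n\kappa^{R+1}$.

**Conclusion.** By Taylor's theorem, the extrapolation of the points $c(\gamma_j,0)$ is within this last bound, up to a constant, of $c(0,0)$. By (13), $c(0,0)$ is within $O(1/n)$ of the posterior mean.

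At the centre $c(\gamma_j,0)$, (9) and $b\le\sqrt n$ give $|F|\lesssim\kappa$. The average of $a^\top u^1$ over $m$ epochs has variance $O(1/m)$. Proposition 1 now proves part 1.

For part 2, expand the tuned chain about a zero $c'$ of its own force, given by Lemma 3. In direction $a$, its iterate minus its average equals $a^\top u^1+O_{L^2}(\sqrt\kappa+m^{-1/2})$. In the original coordinates, $c'$ and $c(0,0)$ are within $O(\kappa)$ of $\hat\theta$, and the population information matrices are Lipschitz. Hence (8), (10) and (11) give $\|\Sigma_{c'}-J_{c(0,0)}^{-1}\|\lesssim\sqrt{\kappa\log n}$. Combine the Berry–Esseen bound for $a^\top u^1$ with part 1 and (13). ∎

## E Proof of Theorem 4

Put $\varepsilon=\sqrt\kappa+\sqrt n\kappa^2$, which tends to zero. We first record the effect of moving the centre. Suppose that

$$|c|\lesssim\sqrt n\kappa,\qquad\{n\mathbb E(z^\top c)^4\}^{1/2}\lesssim\sqrt n\kappa^2.\tag{18}$$

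Then (3) gives $\bar g(c)=\bar g(0)+J_0c+O(\varepsilon)$. Hölder's inequality gives

$$\|J_c-J_0\|+\|I_c-I_0\|\lesssim\sup_{|a|=1}\{n\mathbb E|a^\top z|^{8/3}\}^{3/4}\{n\mathbb E(z^\top c)^4\}^{1/4}\lesssim(\sqrt\kappa\cdot\sqrt n\kappa^2)^{1/2}\le\varepsilon.$$

By (3) and (4), replacing $c$ by $0$ in the terms $T_c$ and $S_c$ below, and in their matrix arguments, costs $O(\kappa|c|)=O(\varepsilon)$.

### E.1 The estimator

Use the second choice of $G$ in Section A.3, with the population law $Q$, origin $\theta_\star$, and centre $c=\beta$. Sub-Gaussianity gives (18). Separate from $u^1$ the contribution $-J_c^{-1}\{g_k(c)-\bar g(c)/n\}$ of draw $k$. The rest is centred and independent of that draw, so

$$F^2=\tfrac12T_c[J_c^{-1}I_cJ_c^{-1}]-S_c[J_c^{-1}]+O(\sqrt n\kappa^2).$$

By (6) and the definition of $\beta$, $F(\beta)=O(\varepsilon)$. Summing (7) gives $\sum_kg_k(\tilde u)=\sum_k\rho_k=O_P(\varepsilon)$. With probability tending to one, $\tilde u\in\Theta$. Strong convexity then shows that $\hat u=\sqrt n(\hat\theta-\theta_\star)$ satisfies $|\hat u-\tilde u|=O_P(\varepsilon)$.

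Lemma 2 and the Berry–Esseen inequality prove the claim about $\hat\theta$. Writing $s_i=z_i^\top\hat u$, Lemma 2 also gives

$$|\hat u|=O_P(\sqrt d),\qquad a^\top\hat u=O_P(1+\sqrt n\kappa),\qquad\sum_is_i^4=O_P(n\kappa^2).\tag{19}$$

### E.2 The empirical bias

Let $\hat\beta_1,\hat\beta_2$ be the empirical versions of $\beta_1,\beta_2$, evaluated at $\hat\theta$. We show that $a^\top(\hat\beta_l-\beta_l)=O_P(\varepsilon)$, and that $\hat\beta_l$ satisfies (18) in probability for the empirical law. In this subsection all bounds are in probability, and $a$ is any bounded deterministic vector.

Let $\psi(x)$ be deterministic with $\mathbb E\psi^2\lesssim1$, and let $f$ be bounded with two bounded derivatives in its first argument. Then

$$\Big|\frac1n\sum_i\psi(x_i)f(x_i^\top\hat\theta,y_i)-\mathbb E\psi(x)f(x^\top\theta_\star,y)\Big|\lesssim n^{-1/2}+\kappa.\tag{20}$$

To see this, expand about $\theta_\star$. The constant term fluctuates by $O(n^{-1/2})$, and the quadratic remainder is $O(\kappa)$ by (19). The linear term is $w^\top\hat u/\sqrt n$, where $w=n^{-1}\sum\psi f'x_i$. Here $|\mathbb Ew|\lesssim1$ and $|w-\mathbb Ew|\lesssim\sqrt\kappa$, so (19) bounds both parts.

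Let $\Delta$ be either $\hat{\mathcal J}(\hat\theta)-\mathcal J$ or $\hat{\mathcal I}(\hat\theta)-\mathcal I$. Then

$$\|\Delta\|_F\lesssim\sqrt n\kappa,\qquad|\Delta a|\lesssim\sqrt\kappa.\tag{21}$$

At $\theta_\star$ these are second-moment calculations. The change from $\theta_\star$ to $\hat\theta$ is bounded by (3), since $\sum s_i^2\lesssim d$ and $\sum(a^\top z_i)^2s_i^2\lesssim\kappa$ by (19).

Write $\beta_l=\mathcal J^{-1}v$ with $v=n\mathbb E[f\,(z^\top Pz)\,z]$, where $(f,P)$ is $(-\phi'''/2,V)$ or $(\phi'\phi'',\mathcal J^{-1})$. Hats denote empirical versions at $\hat\theta$. By (21), $\|\hat P-P\|_F\lesssim\sqrt n\kappa$.

In $\hat v$, replace in turn $\hat P$ by $P$, $\hat\theta$ by $\theta_\star$, and the sum by its expectation. Each step costs $O(\sqrt n\kappa^{3/2})$, by (4), (3) and a second moment respectively. With $\Delta=\hat{\mathcal J}(\hat\theta)-\mathcal J$, we have the identity

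$$\mathcal J(\hat\beta_l-\beta_l)=\hat v-v-\Delta\beta_l-\Delta(\hat\beta_l-\beta_l).\tag{22}$$

Moving the last term to the left and using (21) gives $|\hat\beta_l-\beta_l|\lesssim\sqrt n\kappa^{3/2}$. By (10),

$$\Big\{\sum_i(z_i^\top\hat\beta_l)^4\Big\}^{1/2}\lesssim\sqrt n\kappa^2+(n^{-1/2}+\kappa)\,n\kappa^3\lesssim\sqrt n\kappa^2.$$

This proves (18).

Now test (22) against $a$. The last term is $O(\sqrt n\kappa^2)$ by (21). The term $a^\top\Delta\beta_l$ is $O(\varepsilon)$ by (20).

For the remaining term, put $H=n\mathbb E[f\,(a^\top z)\,zz^\top]$, so that $a^\top(\hat v-v)=\mathrm{tr}(\hat H\hat P)-\mathrm{tr}(HP)$. Sub-Gaussianity gives $\|H\|\lesssim n^{-1/2}$, and the argument for (21) gives $\|\hat H-H\|_F\lesssim\kappa$. The difference of traces has three parts.

- $\mathrm{tr}\{(\hat H-H)(\hat P-P)\}$ is $O(\sqrt n\kappa^2)$ by Cauchy–Schwarz.
- $\mathrm{tr}\{(\hat H-H)P\}$ is $O(\sqrt n\kappa(n^{-1/2}+\kappa))$ by (20).
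- In $\mathrm{tr}\{H(\hat P-P)\}$, expand $\hat P$ to first order in the two matrices $\Delta$. The linear terms have the form $\mathrm{tr}(H'\Delta)$, with $H'$ deterministic and $\|H'\|\lesssim n^{-1/2}$, so (20) gives the same bound. The remainder has nuclear norm $O(n\kappa^2)$ by (21), and contributes $O(\sqrt n\kappa^2)$.

Replacing $a$ by $\mathcal J^{-1}a$ gives $a^\top(\hat\beta_l-\beta_l)=O_P(\varepsilon)$.

### E.3 The algorithm

Condition on the data and use the origin $\hat\theta$. Since $\lambda_i\lesssim\kappa$, midpoint SGD is algorithm (1) for modified losses whose derivatives differ from those of $\phi_i$ by $O(\kappa)$. These losses satisfy Assumptions 1 and 2(a). Their mean gradient at $c$ is $\bar g(c)-S_c[J_0^{-1}]+O(\sqrt n\kappa^2)$.

Take $c=\hat\beta_1+\hat\beta_2$, which is well inside $\Theta$. Undo the change of variables in (8), with $\Gamma=J_0^{-1}$, $\gamma=2$ and $\Lambda=0$. The covariance of $u^1$ is then $\hat V=J_0^{-1}I_0J_0^{-1}$ plus two errors. One has operator norm $O(\kappa+\eta)$. The other, due to moving the centre, has operator norm $O_P(\varepsilon)$ and Frobenius norm $O(\sqrt n\kappa^{3/2})$. By (4), (6) and (18),

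$$F(c)=J_0c+\tfrac12T_0[\hat V]-S_0[J_0^{-1}]+O_P(\varepsilon)=O_P(\varepsilon).$$

Proposition 1 shows that $a^\top u$ is within $O_P(\varepsilon)$ of $\mathrm N(a^\top c,a^\top\hat Va)$ in $W_1$. By Section E.2 and Lemma 4, we may replace $c$ by $\beta$ and $\hat V$ by $V$ at a cost of $o_P(1)$. The variance is bounded away from zero, so convergence in Kolmogorov distance and the coverage statement follow.

Without the midpoint step the term $S_0$ is absent, and the same argument applies with $c=\hat\beta_1$. ∎
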